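# Dual Representation of Convex Functions on $L^0$ without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every proper convex function on $L^0$ which is lower semi-continuous in probability has a dual representation by signed measures, provided that each measure $\mu$ is tested on the random variables which are square integrable with respect to $|\mu|$. If the function is even, or if its level sets are bounded in probability, the exponent $2$ may be replaced by any $p>1$. For $p=1$ the representation can fail even for such functions. Moreover, over the unit circle there is a closed convex set, different from $L^0$, on which every non-zero integral functional is unbounded from above.

## 1 Introduction

Agents who agree only on the null events have a common space of payoffs, namely the space $L^0$ of all random variables. To obtain prices from preferences or trading constraints on this space one needs convex duality. But on an atomless probability space $L^0$ carries no non-zero continuous linear functional. The natural substitutes are measures, each of which prices only the payoffs that are sufficiently integrable with respect to it. One would like to know whether these partially defined functionals determine all closed convex sets and all lower semi-continuous convex functions.

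The known answers rely on the order of $L^0$. Brannath and Schachermayer [5] treat solid subsets of $L^0_+$. Kupper and Svindland [12], whose paper is our starting point, treat monotone functions which are continuous along truncations. Later versions, such as [4, 10, 13], also assume monotonicity or solidity. Other work assumes local convexity of the relative topology [9, 11] or the stronger property of $L^0$-convexity [7]. This leaves out linear spaces of trading gains, hedging errors and deviation measures. To our knowledge, no representation was available for general convex functions on $L^0$.

We show that monotonicity and continuity are both unnecessary if a signed measure $\mu$ is required to price all payoffs with a finite second moment under $|\mu|$. For even functions, and for functions with level sets bounded in probability, any moment of order $p>1$ will do. With first moments, as used in [5, 12], the statement is false even for these functions. So for them the admissible range of exponents is exactly $p>1$. For general convex functions we leave the range $1<p<2$ open.

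The difficulty is that the payoffs to be priced depend on the measure we are looking for. Separation in a space $L^1(\mathbb Q)$ produces a density $Z$, but gives no control over payoffs which are very large where $Z$ is close to zero. A signed density may be forced to take such values. We obtain suitable measures from Baire's theorem, by estimating the cost of removing the set on which a density is small.

Section 2 contains the results: the representation and a bipolar theorem in section 2.1, the counterexamples in section 2.2, and illustrations in section 2.3. In section 3 we study a set of affine minorants, which serves as the Baire space. The representation is proved in section 4, and the counterexamples are constructed in section 5.

## 2 Dual Representation and its Limits

We fix an arbitrary probability space $(\Omega,\mathcal F,\mathbb P)$ and write $L^p:=L^p(\Omega,\mathcal F,\mathbb P)$, with norm $\|\cdot\|_p$ for $p\ge1$ and expectation $E[\cdot]$. On $L^0$, the words closed, bounded and lower semi-continuous (l.s.c.) refer to convergence in probability. A function $\psi:L^0\to(-\infty,\infty]$ is proper if $\operatorname{dom}\psi:=\{\psi<\infty\}$ is non-empty. The indicator $\delta(\cdot\mid C)$ equals $0$ on $C$ and $\infty$ elsewhere.

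Let $ca$ be the space of finite signed measures $\mu\ll\mathbb P$. For $\mu\in ca$ and $p\in[1,\infty)$ put $L^p(\mu):=\{X\in L^0\mid\int|X|^p\,d|\mu|<\infty\}$ and

$$\psi_p^*(\mu):=\sup_{Y\in L^p(\mu)}\Big(\int Y\,d\mu-\psi(Y)\Big).\tag{2.1}$$

This conjugate depends on $\mathbb P$ only through its null sets. By definition,

$$\int X\,d\mu-\psi_p^*(\mu)\le\psi(X)\qquad\text{for all }X\in L^p(\mu).\tag{2.2}$$

### 2.1 Two Representation Results

**Theorem 2.1.** *Let $p\in[2,\infty)$ and let $\psi:L^0\to(-\infty,\infty]$ be proper. Then $\psi$ is convex and l.s.c. if and only if*

$$\psi(X)=\sup\Big\{\int X\,d\mu-\psi_p^*(\mu)\ \Big|\ \mu\in ca,\ X,U\in L^p(\mu)\Big\}\quad\text{for all }X,U\in L^0.\tag{2.3}$$

*In this case it suffices to use measures with a bounded density and with $\psi_p^*(\mu)\in\mathbb R$.*

For $U=0$, (2.3) is the Fenchel–Moreau formula. The freedom to prescribe $U$ turns it into a characterization.

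**Theorem 2.2.** *Theorem 2.1 also holds for $p\in(1,2)$ if $\psi$ has one of the following properties:*

symmetry: $\psi(-X)=\psi(X)$ *for all* $X\in L^0$,

coercivity: *the level sets $\{\psi\le k\}$, $k\in\mathbb R$, are bounded in probability.*

**Remark 2.3.** If $\psi$ is monotone, every $\mu$ with $\psi_p^*(\mu)\in\mathbb R$ is positive. To see this, test with $Y-n1_B$, where $Y\in\operatorname{dom}\psi\cap L^p(\mu)$. If $\psi$ is also convex, l.s.c. and monotone continuous in the sense of [12], then [12, (2.2)] shows that, for bounded densities, the conjugate can be computed on $L^\infty$. It is then independent of $p$, and theorem 2.1 gives the representation of [12]. $\diamond$

**Remark 2.4.** The conjugate (2.1) cannot be computed on a fixed space such as $L^1$. Let $\mathbb P(A)>0$, let $Y$ equal $1$ on $A$ and be non-integrable on $A^c$, and let $\psi=\delta(\cdot\mid\mathbb RY)$. The conjugate of $\psi|_{L^1}$ vanishes identically. For the measure $\mu_t$ with density $1_A+t1_{A^c}$, however, we have $\psi_p^*(\mu_t)=0$ if $t\ne0$, and $\psi_p^*(\mu_0)=\infty$. In particular, $\psi_p^*$ need not be convex or l.s.c. $\diamond$

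**Corollary 2.5.** *Let $C\subset L^0$ be closed and convex with $0\in C$. Let $p\in[2,\infty)$, or let $p\in(1,2)$ and $C$ be symmetric or bounded. Put*

$$C_p^\circ:=\Big\{\mu\in ca\ \Big|\ \int Y\,d\mu\le1\text{ for all }Y\in C\cap L^p(\mu)\Big\}.$$

*Then $X\in C$ if and only if $\int X\,d\mu\le1$ for all $\mu\in C_p^\circ$ with $X\in L^p(\mu)$.*

*Proof.* Necessity is clear. Let $X\notin C$ and $\psi=\delta(\cdot\mid C)$. By (2.3) there are $\mu\in ca$ with $X\in L^p(\mu)$ and $t\in\mathbb R$ such that $0\le\psi_p^*(\mu)<t<\int X\,d\mu$. Then $\mu/t\in C_p^\circ$ and $\int X\,d(\mu/t)>1$. $\square$

### 2.2 Failure for First Moments

For $C\subset L^0$ and $Z\in L^0$ let

$$\sigma_C(Z):=\sup\{E[ZY]\mid Y\in C,\ ZY\in L^1\}.$$

If $Z$ is the density of $\mu\in ca$, this is $\psi_1^*(\mu)$ for $\psi=\delta(\cdot\mid C)$.

**Theorem 2.6.** *Let $\Omega$ be the unit circle with normalized arc length.*

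(i) *There is a closed convex set $C_0\ne L^0$ with $0\in C_0$ such that $\sigma_{C_0}(Z)=\infty$ for every $Z\in L^0\setminus\{0\}$.*

(ii) *There are a non-empty closed, convex, symmetric and bounded set $C_1\subset L^0$ and a point $X_1\in L^\infty\setminus C_1$ such that $E[ZX_1]\le\sigma_{C_1}(Z)$ for every $Z\in L^1$.*

*In particular, (2.3) fails for $p=1$ for the indicators of both sets.*

**Remark 2.7.** The conjugate in [12] also tests payoffs with $E[ZY]=+\infty$. This only enlarges it, so the representation of [12] fails for these sets too, even if signed densities are admitted.

Two cases are not decided by our results: $1<p<2$ for functions which are neither symmetric nor coercive, and $p=1$ for indicators of closed linear subspaces. $\diamond$

### 2.3 Examples

**Example 2.8.** (*Law of One Price*) Let $\mathcal V\subset L^0$ be any linear space of payoffs available at zero cost, and let $p\in(1,\infty)$. Then $1\notin\overline{\mathcal V}$ if and only if for every $U\in L^0$ there is $\mu\in ca$ with

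$$\mu(\Omega)=1,\qquad U\in L^p(\mu),\qquad\int Y\,d\mu=0\ \text{ for all }Y\in\mathcal V\cap L^p(\mu).$$

Such measures are obtained by applying (2.3) to $\delta(\cdot\mid\overline{\mathcal V})$ at $X=1$ and normalizing. Conversely, if $Y_n\in\mathcal V$ and $Y_n\to1$ a.s., dominated convergence excludes such a measure for $U=\sup_n|Y_n|$. $\diamond$

**Example 2.9.** (*Cauchy Payoffs*) The set $C_0$ constructed in section 5 contains all positive multiples of the Cauchy distributed variable $G(e^{i\theta})=-\cot(\theta/2)$. Since $G\notin L^1$, it is invisible to duality on $L^1$. Let $\mu$ have the density $Z=-\sin\theta$. The zero of $Z$ cancels the pole of $G$, and $ZG=1+\cos\theta$. Thus $\int G\,d\mu=1$, and $G\in L^p(\mu)$ exactly for $p<2$. For these exponents the conjugate of $\delta(\cdot\mid C_0)$ is infinite at $\mu$. The proof of theorem 2.6 (i) shows that, for $p=1$, every candidate density meets an obstruction of this kind. $\diamond$

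## 3 The Set $\mathcal E$ of Affine Minorants

In this section we pass to functions which are Lipschitz continuous in the directions of $L^1$. We then show that their affine minorants can be made to vanish on small events.

**Definition 3.1.** A function $\varphi:L^0\to(-\infty,\infty]$ is *regular* if it is convex and l.s.c., $\varphi(0)<\infty$, and $\varphi(X+V)\le\varphi(X)+\|V\|_1$ for all $X\in L^0$ and $V\in L^1$.

**Lemma 3.2.** *Let $\psi$ be proper, convex and l.s.c., and let $Y_0\in\operatorname{dom}\psi\cap L^1$. For $R>0$ let $\psi_R$ be the largest l.s.c. minorant of*

$$L^0\ni X\mapsto\inf_{V\in L^1}\big(\psi(X-V)+R\|V\|_1\big).$$

*Then $\psi_R\uparrow\psi$ pointwise as $R\to\infty$, and $\psi_R/R$ is regular for large $R$.*

*Proof.* Convexity and the Lipschitz inequality with constant $R$ pass from the infimum to $\psi_R$. Clearly $\psi_R\le\psi$, and $\psi_R$ increases with $R$.

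Suppose that $\sup_R\psi_R(X)<k<\psi(X)$. Then there are $X_n\to X$ and $V_n\in L^1$ with $\psi(X_n-V_n)+n^2\|V_n\|_1\le k$. As $\psi$ is l.s.c. at $X$, we have $\liminf_n\|V_n\|_1>0$. Hence $s_n:=1/(n\|V_n\|_1)\to0$, and

$$Y_n:=(1-s_n)Y_0+s_n(X_n-V_n)\to Y_0$$

in probability. But $\psi(Y_n)\le(1-s_n)\psi(Y_0)+s_nk-n\to-\infty$, which contradicts lower semi-continuity at $Y_0$.

In particular, $\psi_R(Y_0)$ is finite for large $R$, and so is $\psi_R(0)$ by the Lipschitz inequality. If $\psi_R(W)=-\infty$ for some $W$, then $\psi_R=-\infty$ on the segment $[W,Y_0)$, and hence at $Y_0$. Thus $\psi_R>-\infty$. $\square$

For the rest of this section let $\varphi$ be regular. For $B\in\mathcal F$, let $\mathcal E(B)$ be the set of all pairs $(Z,a)$ in the Hilbert space $L^2\times\mathbb R$ such that

$$|Z|\le1_{B^c}\quad\text{and}\quad E[ZW]-a\le\varphi(W)\ \text{ for all }W\in L^0\text{ with }W1_{B^c}\in L^1.$$

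These sets are closed and convex, and they decrease as $B$ increases. We put $\mathcal E:=\mathcal E(\emptyset)$. Norms and distances of pairs are taken in $L^2\times\mathbb R$, with $\operatorname{dist}(e,\emptyset)=\infty$.

**Proposition 3.3.**

(i) *Let $X\in L^0$ and $k<\varphi(X)$. There is $\eta>0$ such that, whenever $\mathbb P(B)\le\eta$ and $X1_{B^c}\in L^1$, some $(Z,a)\in\mathcal E(B)$ satisfies $E[ZX]-a\ge k$.*

(ii) *For every $e\in\mathcal E$ we have $\operatorname{dist}(e,\mathcal E(B))\to0$ as $\mathbb P(B)\to0$.*

(iii) *There is $(Y,b)\in\mathcal E$ such that $Z$ vanishes outside $S:=\{Y\neq0\}$ for every $(Z,a)\in\mathcal E$. Moreover, $\varphi(W)=\varphi(W1_S)$ for all $W\in L^0$, and $\mathcal E(B)=\mathcal E(B\cup S^c)$ for all $B\in\mathcal F$.*

When several functions occur, we write $\mathcal E_\varphi$ and $S_\varphi$.

*Proof.* (i): By lower semi-continuity there is $\eta>0$ such that $\varphi(W)>k$ whenever $\mathbb P(W\ne X)\le\eta$. For $B$ as in the statement define

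$$\varphi_B(W):=\inf\{\varphi(W')\mid W'\in L^0,\ W'=W\text{ on }B^c\},\qquad W\in L^1.$$

This function is convex and less than $\infty$. It satisfies $\varphi_B(W+V)\le\varphi_B(W)+\|V1_{B^c}\|_1$ and $\varphi_B(X1_{B^c})\ge k$. So it is finite and continuous on $L^1$, and it has a subgradient $Z\in L^\infty$ at $X1_{B^c}$. The Lipschitz inequality gives $|Z|\le1_{B^c}$. Let $a:=E[ZX]-\varphi_B(X1_{B^c})$. If $W1_{B^c}\in L^1$, then $E[ZW]-a\le\varphi_B(W1_{B^c})\le\varphi(W)$. Thus $(Z,a)$ is as required.

(ii): Suppose that the assertion fails for $e=(Z_0,a_0)$. Then there are $\epsilon>0$ and events $B_n$ with $\mathbb P(B_n)\le2^{-n}$ and $\operatorname{dist}(e,\mathcal E(B_n))\ge\epsilon$. Replacing $B_n$ by $\bigcup_{j\ge n}B_j$, we may assume instead that $B_n$ decreases to a null set. The closure $\mathcal D$ of $\bigcup_n\mathcal E(B_n)$ is convex, is non-empty by (i), and does not contain $e$. Hence there are $X\in L^2$ and $s\in\mathbb R$ with

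$$E[Z_0X]-sa_0>\sup_{(Z,a)\in\mathcal D}\big(E[ZX]-sa\big).$$

Since $a$ may be increased within $\mathcal D$, we have $s\ge0$. Since $a\ge-\varphi(0)$ on $\mathcal D$, the strict inequality survives a small increase of $s$. After scaling we may therefore assume $s=1$. The left side is then at most $\varphi(X)$, while by (i) the right side is at least $\varphi(X)$. This is a contradiction.

(iii): Let $S$ be the essential union of the sets $\{Z\ne0\}$, $(Z,a)\in\mathcal E$. Choose $e_n=(Z_n,a_n)\in\mathcal E$ with $S=\bigcup_n\{Z_n\ne0\}$, and $c_n>0$ with $\sum_nc_n(1+|a_n|)<\infty$. For almost every $\omega\in S$, the power series $\sum_nc_nt^nZ_n(\omega)$ has only countably many zeros in $(0,1)$. By Fubini's theorem there is $t\in(0,1)$ at which it is non-zero a.s. on $S$. We take $(Y,b):=\sum_nc_nt^ne_n/\sum_nc_nt^n$.

Let $W=W'$ on $S$ and $k<\varphi(W)$. Apply (i) to $W$ and $B=\{|W|+|W'|>n\}$ with $n$ large. This gives $(Z,a)\in\mathcal E(B)$ with

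$$\varphi(W')\ge E[ZW']-a=E[ZW]-a\ge k.$$

By symmetry, $\varphi(W)=\varphi(W')$. The last assertion follows by testing with $W1_S$ in place of $W$. $\square$

A similar passage from bounds in probability to functionals supported on prescribed sets is familiar in harmonic analysis, see [16]. Part (ii) gives no rate. The next result provides one after a small change of $e$, by an exhaustion argument of the kind used in [15].

**Proposition 3.4.** *Let $e\in\mathcal E$ and $\epsilon>0$. There are $\eta,\lambda>0$ with the following property. For every event $F_0$ with $\mathbb P(F_0)\le\eta$ there are an event $A\subset S\setminus F_0$ and $e_0\in\mathcal E(A^c)$ such that $\|e-e_0\|\le\epsilon$ and*

$$\operatorname{dist}\big(e_0,\mathcal E(A^c\cup B)\big)^2\le\lambda\,\mathbb P(B)\qquad\text{whenever }\mathbb P(B)\le\eta.\tag{3.1}$$

*Proof.* The set function $D(F):=\operatorname{dist}(e,\mathcal E(F))^2$ is increasing. By proposition 3.3 (ii) there is $\eta>0$ such that $D(F)\le\epsilon^2$ whenever $\mathbb P(F)\le3\eta$. Let $\lambda:=\epsilon^2/\eta$ and

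$$\mathcal A:=\{F\in\mathcal F\mid F\supset F_0,\ \mathbb P(F)\le3\eta,\ D(F)\ge\lambda\mathbb P(F\setminus F_0)\}.$$

This family contains $F_0$ and is stable under increasing countable unions. All its members satisfy $\mathbb P(F)\le2\eta$. Choose successively $F_{n+1}\in\mathcal A$ containing $F_n$, with probability within $2^{-n}$ of the supremum over all such sets. Then $F:=\bigcup_nF_n$ is maximal in $\mathcal A$ up to null sets.

Let $\mathbb P(B)\le\eta$. Either $B\subset F$ a.s., or $F\cup B\notin\mathcal A$ and so $D(F\cup B)<\lambda\mathbb P((F\cup B)\setminus F_0)$. In both cases

$$D(F\cup B)\le D(F)+\lambda\mathbb P(B).$$

Let $e_0$ and $e_B$ be the points of $\mathcal E(F)$ and $\mathcal E(F\cup B)$ nearest to $e$. Since $e_B\in\mathcal E(F)$, we have $\langle e-e_0,e_B-e_0\rangle\le0$. Therefore

$$\|e_B-e_0\|^2\le\|e_B-e\|^2-\|e_0-e\|^2\le\lambda\mathbb P(B).$$

By proposition 3.3 (iii), the assertion holds with $A:=S\setminus F$. $\square$

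## 4 Proofs of theorems 2.1 and 2.2

The first lemma is needed only for $p<2$. It produces random variables which are rarely close to zero. The choice of signs in its proof is modelled on Bang's solution of the plank problem [3] and on Nazarov's use of that method [14].

**Lemma 4.1.** *Let $K$ be a closed, convex and symmetric subset of the Hilbert space $L^2$, and let $A\in\mathcal F$, $\kappa\in(0,1]$ and $\Lambda\ge1$. Suppose that for every event $B\subset A$ there is $\Delta\in K$ with*

$$|\Delta|\ge\kappa\ \text{ on }B,\qquad\|\Delta\|_2^2\le\Lambda\,\mathbb P(B).\tag{4.1}$$

*Then for every $r>0$ there is a constant $c_r$ such that for each $U\in L^0$ some $V\in K$ satisfies*

$$\mathbb P(A\cap\{|U+V|\le s\})\le c_rs^r\qquad\text{for all }s>0.$$

*Proof.* *step 1:* Put $\gamma:=\kappa^2/(8\Lambda)$. Let $U\in L^0$, $s>0$, $n\in\mathbb N$ and $m:=\mathbb P(A\cap\{|U|<s\})$. We claim that there is $V\in nsK$ with

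$$\|V\|_2^2\le4s^2m,\qquad\mathbb P(A\cap\{|U+V|<\gamma s\})\le\frac{4m}{\gamma n}.\tag{4.2}$$

Let $\xi:=1_{\{U\ge0\}}-1_{\{U<0\}}$ and

$$J(V):=E\big[1_A\big(|U+V|-\xi(U+V)\big)\big]-\|V\|_2^2/s,\qquad V\in L^2.$$

The integrand lies between $0$ and $2(|V|-|U|)^+1_A$. For $u,v\ge0$ we have $2(v-u)^+-v^2/(2s)\le2s1_{\{u<s\}}$. Hence

$$J(0)=0,\qquad J(V)\le2sm-\|V\|_2^2/(2s).\tag{4.3}$$

Put $h:=\kappa s/(4\Lambda)\le s$ and $V_0:=0$. Given $V_k$, let $B_k:=A\cap\{|U+V_k|<\gamma s\}$ and choose $\Delta_k$ for $B_k$ as in (4.1). Since $(|x+y|+|x-y|)/2=|x|\vee|y|$,

$$\begin{aligned}\frac{J(V_k+h\Delta_k)+J(V_k-h\Delta_k)}2-J(V_k)&=E\big[1_A(h|\Delta_k|-|U+V_k|)^+\big]-\frac{h^2}s\|\Delta_k\|_2^2\\&\ge\Big(h\kappa-\gamma s-\frac{h^2\Lambda}s\Big)\mathbb P(B_k)=\frac{\gamma s}2\,\mathbb P(B_k).\end{aligned}$$

Let $V_{k+1}$ be whichever of $V_k\pm h\Delta_k$ has the larger value of $J$. Then $J(V_k)\ge0$ for all $k$, and (4.3) yields $\|V_k\|_2^2\le4s^2m$ and $\sum_{k<n}\mathbb P(B_k)\le4m/\gamma$. So (4.2) holds for some $V_k$ with $k<n$, and $V_k\in khK\subset nsK$.

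*step 2:* Fix $n$ with $4/(\gamma n)\le\gamma^r$ and put $s_j:=\gamma^j/(2n)$. Starting from $U_0:=U$, apply step 1 to $U_j$ and $s_j$ to obtain $V^{(j)}$, and let $U_{j+1}:=U_j+V^{(j)}$. By induction,

$$\mathbb P(A\cap\{|U_j|<s_j\})\le\gamma^{rj},\qquad\|V^{(j)}\|_2\le2s_j\gamma^{rj/2}.$$

Since $\sum_jns_j\le1$, the sum $V:=\sum_jV^{(j)}$ belongs to $K$. Moreover, $\|U+V-U_j\|_2\le4s_j\gamma^{rj/2}$. Chebyshev's inequality gives

$$\mathbb P(A\cap\{|U+V|<s_j/2\})\le65\,\gamma^{rj}\qquad\text{for all }j\ge0.$$

The assertion follows with $c_r=65(4n/\gamma)^r$. $\square$

For a regular function $\varphi$, call $(Z,a)\in\mathcal E_\varphi$ *$p$-admissible* if

$$E[ZW]-a\le\varphi(W)\qquad\text{for all }W\in L^0\text{ with }E[|Z||W|^p]<\infty.$$

**Proposition 4.2.** *Let $\varphi$ be regular. The $p$-admissible pairs contain a dense $G_\delta$-subset of $\mathcal E_\varphi$ in each of the following cases:*

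(a) $p=2$;

(b) *$p\in(1,2)$, and there are an even regular function $\chi$ and $c\in\mathbb R$ such that $\varphi\ge\chi-c$ and $S_\varphi\subset S_\chi$.*

*Proof.* Write $\mathcal E=\mathcal E_\varphi$, $S=S_\varphi$ and $q:=p/(p-1)\ge2$. For $M\in\mathbb N$ and $(Z,a)\in\mathcal E$ let

$$d_M(Z,a):=\sup\big\{E[ZW]-a-\varphi(W)\ \big|\ W\in L^0,\ E[|Z||W|^p]\le M^p\big\}.$$

A pair with $d_M<1/M$ for all $M$ is $p$-admissible. Since $\mathcal E$ is complete, by Baire's theorem it suffices to show that the interior of $\{d_M<1/M\}$ in $\mathcal E$ is dense.

Fix $M$, $e\in\mathcal E$ and $\epsilon>0$, and take $\eta,\lambda$ from proposition 3.4. The event $F_0$ will be chosen in steps 2 and 3. Let $A$ and $e_0=(Z_0,a_0)$ be the corresponding objects. It is enough to prove that $e_0$ is a limit of interior points of $\{d_M<1/M\}$.

*step 1: an estimate for $d_M$.* Fix $n\in\mathbb N$ and $\tau>0$. For $(Z,a)\in\mathcal E$ and $j=1,\dots,n$ put

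$$\tau_j:=2^{-j}\tau,\qquad B_j:=A\cap\{|Z|\le\tau_j\},\qquad m_j:=\mathbb P(B_j).$$

We claim that, if $m_1<\eta$, then

$$d_M(Z,a)\le M\big(I_1^{1/q}+I_2^{1/q}+I_3^{1/q}\big)+|a-a_0|+\sqrt{\lambda m_1},\tag{4.4}$$

where

$$I_1:=\|Z-Z_0\|_2+\tau,\qquad I_2:=E\Big[1_A\frac{|Z-Z_0|^q}{(|Z|\vee\tau_n)^{q-1}}\Big],\qquad I_3:=\frac{4^q\lambda}{n^q}\sum_{j=1}^n\frac{m_j}{\tau_j^{q-1}}.$$

By (3.1) there are $e_j=(Z_j,a_j)\in\mathcal E(A^c\cup B_j)$ with $\|e_j-e_0\|^2\le\lambda m_j$. We average them, in analogy with the logarithmic cut-off which shows that points in the plane have capacity zero:

$$(\bar Z,\bar a):=\frac1n\sum_{j=1}^ne_j\in\mathcal E(A^c\cup B_n).$$

Let $E[|Z||W|^p]\le M^p$. Then $W$ is integrable on $A\setminus B_n$, because $|Z|>\tau_n$ there. Hence $E[\bar ZW]-\bar a\le\varphi(W)$. As $\bar Z$ vanishes on $\{Z=0\}$, Hölder's inequality gives

$$E[ZW]-a-\varphi(W)\le E[(Z-\bar Z)W]+\bar a-a\le M\|Z-\bar Z\|_*+|a-a_0|+\sqrt{\lambda m_1},$$

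where $\|f\|_*^q:=E[|f|^q|Z|^{1-q}1_{\{Z\ne0\}}]$. Put $\Delta_j:=Z_0-Z_j$. Since $Z_j=0$ on $A^c\cup B_j$,

$$|Z-\bar Z|\le|Z|1_{A^c\cup B_1}+|Z-Z_0|1_{A\setminus B_n}+\frac1n\sum_{j=1}^n|\Delta_j|1_{A\setminus B_j}.$$

For the first term, $\|\cdot\|_*^q\le I_1$ because $Z_0=0$ on $A^c$. For the second term, $\|\cdot\|_*^q\le I_2$. For the third term, Hölder's inequality for sums gives, pointwise,

$$\Big(\sum_{j:\,\tau_j<|Z|}|\Delta_j|\Big)^q\le\Big(\sum_{j:\,\tau_j<|Z|}\tau_j\Big)^{q-1}\sum_{j=1}^n\frac{|\Delta_j|^q}{\tau_j^{q-1}}\le(2|Z|)^{q-1}\sum_{j=1}^n\frac{|\Delta_j|^q}{\tau_j^{q-1}}.$$

Since $|\Delta_j|\le2$, we have $E[|\Delta_j|^q]\le2^{q-2}\lambda m_j$. So the third term has $\|\cdot\|_*^q\le I_3$, and (4.4) is proved.

For fixed $n$ and $\tau$, the quantities $m_j$ are upper semi-continuous functions of $(Z,a)\in\mathcal E$, and $I_1,I_2$ are continuous. Thus every pair for which $m_1<\eta$ and the right side of (4.4) is less than $1/M$ is an interior point of $\{d_M<1/M\}$. It remains to find pairs $(Z,a)\to e_0$, with accompanying values of $n$ and $\tau$, along which $m_1,I_1,I_2,I_3\to0$.

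*step 2: case (a).* Take $(Y,b)$ from proposition 3.3 (iii). Choose $\kappa\in(0,1]$ such that $F_0:=S\cap\{|Y|<\kappa\}$ has probability at most $\eta$. Then $|Y|\ge\kappa$ on $A$. For $n\ge10/\kappa$ and $t\in[1/n,2/n]$ let

$$\tau:=\kappa/n,\qquad(Z,a):=(1-t)e_0+t(Y,b)\in\mathcal E.$$

Then $Z=Z_0+t(Y-Z_0)$ and $|Z-Z_0|\le4/n$. Put $\Gamma_n:=A\cap\{0<|Z_0|\le5/n\}$, and note that $\mathbb P(\Gamma_n)\to0$.

On $A\setminus\Gamma_n$ we have $|Z|\ge\kappa/n>\tau_1$, so $B_j\subset\Gamma_n$. On $\Gamma_n$ we have $|Y-Z_0|\ge\kappa/2$. Hence, for fixed $\omega\in\Gamma_n$, the set of $t$ with $|Z(\omega)|\le\tau_j$ has length at most $4\tau_j/\kappa$. By Fubini's theorem, the mean of $m_j$ over $t\in[1/n,2/n]$ is at most $4n\tau_j\mathbb P(\Gamma_n)/\kappa$. We may therefore choose $t$ such that

$$m_1+\Sigma\le\frac6\kappa\,\mathbb P(\Gamma_n),\qquad\text{where }\ \Sigma:=\frac1{n^2}\sum_{j=1}^n\frac{m_j}{\tau_j}.$$

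On $A$ we have $(|Z|\vee\tau_n)^{-1}\le\tau_1^{-1}+2\sum_j\tau_j^{-1}1_{B_j}$. Since $q=2$, it follows that

$$I_1\le\frac5n,\qquad I_2\le\frac{32}{\kappa n}+32\,\Sigma,\qquad I_3=16\lambda\Sigma.$$

As $n\to\infty$, these quantities and $m_1$ tend to $0$, and $(Z,a)\to e_0$.

*step 3: case (b).* Take $(Y,b)\in\mathcal E_\chi$ with $Y\ne0$ on $S_\chi\supset S$. Choose $\kappa\in(0,1]$ with $\mathbb P(S\cap\{|Y|<3\kappa\})\le\eta/2$. Proposition 3.4, applied to $\chi$, provides $(Y',b')\in\mathcal E_\chi$ and $\eta',\lambda'>0$ such that $\|Y-Y'\|_2^2\le\kappa^2\eta/2$ and

$$\operatorname{dist}\big((Y',b'),\mathcal E_\chi(B)\big)^2\le\lambda'\mathbb P(B)\qquad\text{whenever }\mathbb P(B)\le\eta'.$$

By Chebyshev's inequality, $F_0:=S\cap\{|Y'|<2\kappa\}$ has probability at most $\eta$. With this choice of $F_0$ we have $|Y'|\ge2\kappa$ on $A$.

The set $K:=\{V\in L^2\mid(V,b'+\sqrt{\lambda'})\in\mathcal E_\chi\}$ is closed and convex, and it is symmetric because $\chi$ is even. With $b'':=b'+\sqrt{\lambda'}+c$ we have $(V,b'')\in\mathcal E$ for all $V\in K$.

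We check (4.1) for an event $B\subset A$. If $\mathbb P(B)\le\eta'$, let $(Y_B,b_B)$ be the point of $\mathcal E_\chi(B)$ nearest to $(Y',b')$. Then $Y',Y_B\in K$ and $Y_B=0$ on $B$, and we take $\Delta:=(Y'-Y_B)/2$. If $\mathbb P(B)>\eta'$, we take $\Delta:=Y'$. Thus (4.1) holds with $\Lambda:=\max\{1,\lambda',1/\eta'\}$.

For $t\in(0,1)$, apply lemma 4.1 with $r=q$ and $U=(1-t)Z_0/t$ to obtain $V\in K$. The constant $c_q$ does not depend on $t$, and

$$E\big[1_A|U+V|^{1-q}\big]\le1+c_q\int_1^\infty x^{-q/(q-1)}\,dx=1+c_q(q-1).$$

Let $(Z,a):=(1-t)e_0+t(V,b'')\in\mathcal E$, so that $Z=t(U+V)$ and $|Z-Z_0|\le2t$. With $n=1$ and $\tau=2t^{q+1}$ we obtain

$$m_1\le c_qt^{q^2},\qquad I_1\le4t,\qquad I_2\le2^q\big(1+c_q(q-1)\big)t,\qquad I_3\le4^q\lambda c_qt.$$

Letting $t\to0$ completes the proof. $\square$

*Proof of theorems 2.1 and 2.2.* *step 1:* Suppose that (2.3) holds. If $X$ is a convex combination of $X_1$ and $X_2$, then (2.3) with $U=|X_1|+|X_2|$ and (2.2) give the convexity inequality. If $X_n\to X$ a.s., then (2.3) with $U=\sup_n|X_n|$, dominated convergence and (2.2) give $\psi(X)\le\liminf_n\psi(X_n)$. Passing to subsequences, we see that $\psi$ is l.s.c.

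*step 2:* Conversely, let $\psi$ be convex and l.s.c. Fix $X,U\in L^0$, $k<\psi(X)$ and $Y_0\in\operatorname{dom}\psi$. Replace $\mathbb P$ by the equivalent probability measure whose density is proportional to the bounded function $(1+|X|+|U|+|Y_0|)^{-p}$. This changes neither the hypotheses nor (2.3), and now $X,U,Y_0\in L^p$.

By lemma 3.2 there is $R\ge1$ such that $\varphi:=\psi_R/R$ is regular and $\varphi(X)>k/R$. The set

$$\{(Z,a)\in\mathcal E_\varphi\mid E[ZX]-a>k/R\}$$

is open in $\mathcal E_\varphi$ by dominated convergence, and it is non-empty by proposition 3.3 (i). Suppose that it contains a $p$-admissible pair $(Z,a)$, and let $\mu$ have the bounded density $RZ$. Then $X,U,Y_0\in L^p(\mu)$. Since $R\varphi\le\psi$, we get $-\infty<\psi_p^*(\mu)\le Ra$. Thus $\int X\,d\mu-\psi_p^*(\mu)>k$, and (2.3) follows in view of (2.2).

It therefore suffices to know that the $p$-admissible pairs are dense. For $p\ge2$ this follows from proposition 4.2 (a), because $2$-admissible pairs are $p$-admissible. Theorem 2.1 is proved. If $p\in(1,2)$ and $\psi$ is even, then so is $\varphi$, and proposition 4.2 (b) applies with $\chi=\varphi$.

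*step 3:* Finally, let $p\in(1,2)$ and let $\psi$ be coercive. The set $C:=\{\psi\le\psi(Y_0)+1\}$ is bounded and convex. Moreover, $\inf\psi>-\infty$. Indeed, if $W_n\in C$ and $\psi(W_n)\le-n^2$, then $Y_0+(W_n-Y_0)/n\to Y_0$, while $\psi$ tends to $-\infty$ along this sequence.

Let $g$ be the Minkowski functional of the closure of $C-C+\{V\in L^1\mid\|V\|_1\le1\}$. This set is closed, convex, symmetric and bounded. Hence $g$ is even and regular, and it vanishes only at $0$.

If $W\in C$, then $g(W-Y_0)\le1$. If $t:=\psi(W)-\psi(Y_0)\in(1,\infty)$, then $Y_0+(W-Y_0)/t\in C$, so $g(W-Y_0)\le t$. As $g(Y_0)<\infty$ and $\inf\psi>-\infty$, there is $c\in\mathbb R$ with $\psi\ge g-c$. Since $g$ is regular and $R\ge1$, also $\psi_R\ge g-c$.

Thus $\chi:=g/R$ is even and regular, and $\varphi\ge\chi-c/R$. By proposition 3.3 (iii) we have $\chi(1_{S_\chi^c})=\chi(0)=0$, so $S_\chi=\Omega$ a.s. Hence proposition 4.2 (b) applies. $\square$

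## 5 Proof of theorem 2.6

We identify functions in the Hardy spaces $H^r$ of the unit disc with their boundary values, and we use the following standard facts (see [6]).

- If $F\in H^r$ with $r\in(0,\infty)$, then $|F(0)|^r\le E[|F|^r]$. If $F\in H^1$, then $E[F]=F(0)$.
- For real $g\in L^2$, the conjugate function $\tilde g\in L^2$ is such that $g+i\tilde g$ belongs to $H^2$ and has the value $E[g]$ at $0$. Its real part in the disc is the Poisson integral of $g$. Moreover, $E[f\tilde g]=-E[\tilde fg]$ for real $f\in L^2$.
- If $G$ is holomorphic on the disc and $\operatorname{Im}G\ge0$, then $G\in H^{1/2}$ and
$$E[|G|^{1/2}]\le\sqrt2\,|G(0)|^{1/2}.\tag{5.1}$$
This follows from $|G|^{1/2}\le\sqrt2\operatorname{Re}\big((-iG)^{1/2}\big)$.

Let $\mathcal N\subset L^0$ be the convex cone of all holomorphic $G$ with $\operatorname{Im}G\ge0$ whose boundary values are real a.s. Put

$$\mathcal N_1:=\{G\in\mathcal N\mid|G(0)|\le1\},\qquad\mathcal B:=\{f+\tilde g\mid f,g\in L^2,\ \|f\|_1\le1,\ \|g\|_1\le1\}.$$

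Applying (5.1) to $i(h+i\tilde h)$ for $h=g^+$ and $h=g^-$, we obtain

$$E[|V|^{1/2}]\le1+2\sqrt2\le4\qquad\text{for all }V\in\mathcal B.\tag{5.2}$$

With closures taken in $L^0$ and $\beta:=10^{-6}$, define

$$C_0:=\overline{\mathcal N+\mathcal B},\qquad C_1:=\overline{\mathcal N_1-\mathcal N_1+\beta\mathcal B},\qquad X_1(e^{i\theta}):=50\beta\cos\theta.$$

Both sets are closed and convex and contain $0$. The set $C_1$ is symmetric, and it is bounded by (5.1) and (5.2).

*step 1:* Let $\alpha,T>0$, $G_n,G_n'\in\mathcal N$ and $V_n\in\mathcal B$. Suppose that $G_n(0)$ and $G_n'(0)$ are bounded sequences and that

$$R_n:=G_n-G_n'+\alpha V_n-T\cos\theta\to0\quad\text{in probability}.$$

We claim that $T\le32\alpha$. The function $F_n(z):=z(G_n(z)-G_n'(z))-T(1+z^2)/2$ belongs to $H^{1/4}$. It satisfies $|F_n(0)|=T/2$, and $|F_n|=|R_n-\alpha V_n|$ on the circle. By (5.2),

$$(T/2)^{1/4}\le E[|R_n|^{1/4}]+\alpha^{1/4}E[|V_n|^{1/4}]\le E[|R_n|^{1/4}]+2\alpha^{1/4}.$$

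The sequence $E[|R_n|^{1/2}]$ is bounded by (5.1) and (5.2). Hence $E[|R_n|^{1/4}]\to0$, which proves the claim. In particular, $X_1\notin C_1$.

Next suppose that $G_n+V_n\to33\cos\theta$ with $G_n\in\mathcal N$ and $V_n\in\mathcal B$. Then $(G_n)$ is bounded in probability, so $\inf_nE[(1+G_n^2)^{-1}]>0$. Since $(G_n+i)^{-1}\in H^\infty$,

$$E[(1+G_n^2)^{-1}]=-\operatorname{Im}E[(G_n+i)^{-1}]\le|G_n(0)+i|^{-1}.$$

Thus $G_n(0)$ is bounded, contradicting the claim with $\alpha=1$. Hence $33\cos\theta\notin C_0$.

*step 2:* Let $Z\in L^0$ with $\sigma_{\mathcal B}(Z)<\infty$. Testing with bounded functions $f$ supported on the sets $\{|Z|\le n\}$ shows that $Z$ is bounded. We may then test with every $\tilde g$. This gives

$$\|Z\|_\infty\le\sigma_{\mathcal B}(Z),\qquad\|\tilde Z\|_\infty\le\sigma_{\mathcal B}(Z).\tag{5.3}$$

We claim that there is $G\in\mathcal N_1$ with

$$ZG\ge0,\qquad E[ZG]<\infty,\qquad E[|G|^{-1/2}]\le\sqrt2.\tag{5.4}$$

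The function with prescribed signs comes from the classical exponential representation [2], see also [8]. The integrability argument is a variant of the one behind Aleksandrov's theorem on the $A$-integral [1].

Let $u:=1_{\{Z<0\}}$ and $G:=\exp(i\pi(u+i\tilde u))$. In the disc, the argument of $G$ lies in $[0,\pi]$, and $|G(0)|=1$. The boundary values of $G$ are $(1-2u)e^{-\pi\tilde u}$. Hence $G$ and $-1/G$ belong to $\mathcal N_1$, and $ZG\ge0$. The last inequality in (5.4) follows from (5.1).

For $\epsilon>0$ let $G_\epsilon:=G/(1-i\epsilon G)$. Since $|1-i\epsilon G|\ge\max\{1,\epsilon|G|\}$, we have $G_\epsilon\in H^\infty$ and $|G_\epsilon(0)|\le1$. On the circle,

$$\operatorname{Re}G_\epsilon=\frac G{1+\epsilon^2G^2},\qquad\operatorname{Im}G_\epsilon=\frac{\epsilon G^2}{1+\epsilon^2G^2}\ge0,$$

and $E[\operatorname{Im}G_\epsilon]=\operatorname{Im}G_\epsilon(0)\le1$. Taking real parts in $E[(Z+i\tilde Z)G_\epsilon]=E[Z]\,G_\epsilon(0)$ yields

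$$E\Big[\frac{ZG}{1+\epsilon^2G^2}\Big]=E[Z]\operatorname{Re}G_\epsilon(0)+E[\tilde Z\operatorname{Im}G_\epsilon]\le\|Z\|_\infty+\|\tilde Z\|_\infty.$$

By monotone convergence, $E[ZG]<\infty$. This proves (5.4).

*step 3:* Let $Z\ne0$ and suppose that $\sigma_{C_0}(Z)<\infty$. Since $\mathcal B\subset C_0$, step 2 applies. The function $G$ in (5.4) is non-zero a.s., so $0<E[ZG]<\infty$. But $nG\in C_0$ for all $n\in\mathbb N$, a contradiction. This proves (i).

*step 4:* Let $Z\in L^1$ and $\sigma:=\sigma_{C_1}(Z)$, which we may assume to be finite. Since $\beta\mathcal B\subset C_1$, step 2 applies and (5.3) gives $\|Z\|_\infty\le\sigma/\beta$. The function $G$ in (5.4) belongs to $C_1$, so $E[|ZG|]=E[ZG]\le\sigma$. By Hölder's inequality,

$$E[|Z|^{1/3}]\le E[|ZG|]^{1/3}\,E[|G|^{-1/2}]^{2/3}\le(2\sigma)^{1/3}.$$

Consequently $\|Z\|_1\le(\sigma/\beta)^{2/3}(2\sigma)^{1/3}\le2\beta^{-2/3}\sigma$, and

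$$E[ZX_1]\le50\beta\,\|Z\|_1\le100\,\beta^{1/3}\sigma=\sigma.$$

Together with step 1, this proves (ii). $\square$

## References

[1] Aleksandrov, A. B. (1981), $A$-integrability of the boundary values of harmonic functions, *Mathematical Notes*, 30, 515–523.

[2] Aronszajn, N. and Donoghue, W. F. (1956), On exponential representations of analytic functions in the upper half-plane with positive imaginary part, *Journal d'Analyse Mathématique*, 5, 321–388.

[3] Bang, T. (1951), A solution of the "plank problem", *Proceedings of the American Mathematical Society*, 2, 990–993.

[4] Bartl, D. and Kupper, M. (2017), A pointwise bipolar theorem, arXiv:1702.02490.

[5] Brannath, W. and Schachermayer, W. (1999), A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbb P)$, *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 349–354.

[6] Duren, P. L. (1970), *Theory of $H^p$ Spaces*, Academic Press.

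[7] Filipović, D., Kupper, M. and Vogelpoth, N. (2009), Separation and duality in locally $L^0$-convex modules, *Journal of Functional Analysis*, 256, 3996–4029.

[8] Garcia, S. R., Mashreghi, J. and Ross, W. T. (2015), Real complex functions, arXiv:1510.09109.

[9] Gao, N., Leung, D. H. and Xanthos, F. (2018), A local Hahn–Banach theorem and its applications, arXiv:1809.01795.

[10] Gao, N. and Munari, C. (2017), Surplus-invariant risk measures, arXiv:1707.04949.

[11] Kardaras, C. (2014), Uniform integrability and local convexity in $L^0$, *Journal of Functional Analysis*, 266, 1913–1927.

[12] Kupper, M. and Svindland, G. (2011), Dual representation of monotone convex functions on $L^0$, *Proceedings of the American Mathematical Society*, 139, 4073–4086.

[13] Langner, J. and Svindland, G. (2022), Bipolar theorems for sets of non-negative random variables, arXiv:2212.14259.

[14] Nazarov, F. L. (1998), The Bang solution of the coefficient problem, *St. Petersburg Mathematical Journal*, 9, 407–419.

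[15] Nikishin, E. M. (1970), Resonance theorems and superlinear operators, *Russian Mathematical Surveys*, 25(6), 125–187.

[16] Uy, N. X. (1979), Removable sets of analytic functions satisfying a Lipschitz condition, *Arkiv för Matematik*, 17, 19–27.
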